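\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Claim,sibling=theorem]{claim}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trans}{\intercal}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{The Quadratic Exponent Is Necessary for Linear and Semidefinite Formulations of $n$-Fold ILPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

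\begin{abstract}
The standard algorithms for $n$-fold ILPs with $r$ global constraints, $s$ local constraints per block and entries bounded by $\Delta$ have a factor $\Delta^{\bigoh(r^2s)}$ in their running time. For combinatorial $n$-fold ILPs, Gupta et al.\ [IPEC 2025] and others trade the quadratic exponent for a factor $n^{\bigoh(r)}$. We prove, with no complexity assumption, that linear and semidefinite formulations chosen independently of the objective cannot improve either exponent.

Let $r$ be at least an absolute constant. For $\Delta\ge1$ and $r^2\le n\le(2\Delta)^r$, we construct a combinatorial $n$-fold ILP with at most $n$ columns per block on which every such relaxation has size times integrality gap at least $n^{\Omega(r)}$. For $\Delta\le n$ this is optimal up to the constant in the exponent, and for entries in $\{-1,0,1\}$ it reaches $2^{\Omega(r^2)}$. For general $n$-fold ILPs with $\Delta\ge2$ we obtain $\Delta^{\Omega(r^2s)}$ on programs with $\Delta^{\bigoh(rs)}$ variables. The bounds apply to formulations and to the dynamic programs that yield them, not to arbitrary algorithms, and the hard programs have many columns per block.
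\end{abstract}

\section{Introduction}

Integer linear programs (ILPs) with few constraints have been solved by shortest path computations since the work of Papadimitriou~\cite{Pap}. A vertex of the graph records a partial sum of columns, and an arc adds one more column. Eisenbrand and Weismantel~\cite{EW} used the Steinitz Lemma to make this graph much smaller. The graph is built from the constraints alone, and the objective only supplies the arc lengths. Its flow polytope is therefore a linear description, with extra variables, of the convex hull of the solutions it represents~\cite{MRC}.

The size of such descriptions can be bounded from below unconditionally. Yannakakis~\cite{Yan} initiated this study, which led to strong lower bounds for linear programs~\cite{FMPTW,Rot} and semidefinite programs~\cite{LRS}. In this paper we prove such bounds for $n$-fold ILPs, and the exponents we obtain are the ones that appear in the known algorithms.

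\subparagraph*{Block-structured ILP.}
An \emph{$n$-fold ILP} has the form
\[
\min\Big\{c^\trans x \;\Big|\; \sum_{i=1}^n T^{(i)}x^{(i)}=b^{(0)},\quad D^{(i)}x^{(i)}=b^{(i)}\text{ and }x^{(i)}\in\Z_{\ge0}^t\text{ for all }i\in[n]\Big\}.
\tag{$\mathbf P$}\label{eq:P}
\]
Here $T^{(i)}\in\Z^{r\times t}$ and $D^{(i)}\in\Z^{s\times t}$ have entries of absolute value at most $\Delta$. The first $r$ equations are \emph{global} and the others are \emph{local}. Building on~\cite{EHK} and other work, Cslovjecsek et al.~\cite{CEHRW} solve \eqref{eq:P} in time $2^{\bigoh(rs^2)}(rs\Delta)^{\bigoh(r^2s+s^2)}(nt)^{1+o(1)}$.

The program is \emph{combinatorial} if every $D^{(i)}$ is the single row $(1,\dots,1)$. Knop, Kouteck\'y and Mnich~\cite{KKM} introduced this class for problems on strings and elections, and obtained the parameter dependence $(r\Delta)^{\bigoh(r^2)}$. Gupta, Jain, Seetharaman and Zehavi~\cite{GJSZ} solve it by a single shortest path computation in a graph of size $(nr\Delta)^{\bigoh(r)}qt$, where $q=\sum_{i\ge1}b^{(i)}$. Rohwedder~\cite{Roh} and Jansen et al.~\cite{JKPT} independently reached the same dependence on $n$, $r$ and $\Delta$, and it has since been extended to convex costs on the global rows~\cite{JOS}. The exponent is now linear, but $n$ has moved into the base. In the applications of~\cite{GJSZ} there are exponentially many blocks, and the quadratic exponent returns.

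Known lower bounds do not explain these exponents. The Exponential Time Hypothesis (ETH) gives exponent $\Omega(r\log r)$~\cite{KPW}, and a quadratic exponent when $r$ and $s$ grow together~\cite{HKKLL}. In the latter regime the algorithms have a cubic exponent. Rohwedder and W\k{e}grzycki~\cite{RW} obtain a nearly cubic lower bound from a new hypothesis about ILPs themselves. Moreover, a recent preprint announces that ETH is false~\cite{OAI}, which is a further reason to look for unconditional results.

\subsection{Background and our contribution}\label{ss:contribution}

We ask whether a better graph could keep the linear exponent of~\cite{GJSZ} and remove $n$ from the base. The answer is no. It remains no if the graph is replaced by an arbitrary semidefinite program and a very poor approximation is accepted.

\subparagraph*{Our setting.}
Fix the constraints of \eqref{eq:P}, and let $X$ be the set of its integer solutions. A \emph{semidefinite relaxation of size $R\ge1$} is a set
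\[
\mathcal K=\{x\in\R^{nt}\mid \text{there is }x'\text{ with }(x,x')\in\mathcal L\text{ and }M(x,x')\succeq0\}
\]
that contains $X$. Here $\mathcal L$ is an affine subspace, and $M$ is an affine map into the real symmetric $R\times R$ matrices. Diagonal $M$ gives the linear programs with $R$ inequalities. The relaxation may depend on the constraints in any way, and it need not be efficiently computable. It does not depend on $c$.

For $\rho\ge1$, we say that $\mathcal K$ has \emph{gap at most $\rho$} if
\[
\inf_{x\in\mathcal K}c^\trans x\ \ge\ \frac1\rho\,\min_{x\in X}c^\trans x\qquad\text{for every }c\in\{0,1\}^{nt}.
\]
An exact formulation of the convex hull of $X$ has gap $1$. Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $\gamma>0$ and $r_0$ with the following property. Let $r\ge r_0$, $\Delta\ge1$ and $r^2\le n\le(2\Delta)^r$. Then there is a feasible combinatorial $n$-fold ILP with these parameters, with identical top blocks, $t\le n$ and $b^{(1)}=\dots=b^{(n)}=1$, such that every semidefinite relaxation of size $R$ and gap at most $\rho$ satisfies
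\[
R\cdot\rho\ \ge\ n^{\gamma r}.
\]
\end{theorem}

When $b^{(1)}=\dots=b^{(n)}=1$, the graph of partial sums has at most $nt(2n\Delta+1)^r$ arcs, and its flow polytope is an exact linear formulation. So for $\Delta\le n$, in the range of the theorem, the worst-case size is $n^{\Theta(r)}$ for both linear and semidefinite formulations.

Taking $n=(2\Delta)^r$ gives the bound $(2\Delta)^{\gamma r^2}$ for a program with at most $(2\Delta)^{2r}$ variables. In particular, already for entries in $\{-1,0,1\}$, no family of relaxations has both size and gap $2^{o(r^2)}(nt)^{\bigoh(1)}$.

The method also accounts for the number of local constraints.

\begin{theorem}\label{thm:general}
There are absolute constants $\gamma>0$ and $r_0$ with the following property. Let $r\ge r_0$, $s\ge1$ and $\Delta\ge2$. Then there is a feasible program \eqref{eq:P} with these parameters and with $n,t,\|b\|_\infty\le\Delta^{\bigoh(rs)}$, such that every semidefinite relaxation of size $R$ and gap at most $\rho$ satisfies
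\[
R\cdot\rho\ \ge\ \Delta^{\gamma r^2s}.
\]
\end{theorem}

For $s\le r\le\Delta$, this matches the parameter dependence of~\cite{CEHRW} up to the constant in the exponent. For $r=s=m$ and $\Delta=2$ it gives $2^{\Omega(m^3)}$. This is an unconditional counterpart, for formulations, of the conditional bound in~\cite{RW}, although our blocks have exponentially many columns and theirs are square. The constants $\gamma$ and $r_0$ are very poor, and we have not tried to improve them.

\subparagraph*{Scope.}
The theorems say nothing about algorithms that examine the objective before choosing their search space. Such algorithms can be powerful: for ILPs with bounded variables and a fixed number $r$ of rows, Chen, Mao and Zhang~\cite{CMZ} recently reduced the exponent of $\Delta$ from $\bigoh(r^2)$ to almost $2r$. Our construction also needs many columns per block. It therefore does not cover $0/1$ programs with $r$ rows, \textsc{Lobbying} or \textsc{Binary Closest String}, and it does not prove the ILP Hypothesis of~\cite{RW}.

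\subparagraph*{Related works.}
We turn a small semidefinite factorization into a sum of squares of low degree, a plan due to Lee, Raghavendra and Steurer~\cite{LRS}. The obstruction we then use is the degree lower bound for parity constraints of Grigoriev~\cite{Gri}; see also~\cite{Sch}. G\"o\"os, Jain and Watson~\cite{GJW} used parity constraints on expanders to bound the size of linear formulations.

Exponential bounds for semidefinite formulations appear in the recent preprint~\cite{BI}. As far as we recall, smoothing a matrix square root one coordinate at a time, as we do in Section~\ref{ss:roots}, has also been used in recent work of OpenAI on the matching polytope. We could not consult that work, and we claim no priority for this device. Our contribution is the encoding with small coefficients, the averaging lemma that makes it hard, and the nested sampling that allows the lemma to be applied repeatedly. For positive results on integer hulls and value functions in parameterized settings, see~\cite{ER,Lig}.

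\paragraph*{Preliminaries}

A \emph{psd factorization of order $R$} of a matrix $S$ consists of positive semidefinite $R\times R$ matrices $A_\alpha$ and $Q_\beta$ with $S(\alpha,\beta)=\tr(A_\alpha Q_\beta)$. We use the factorization theorem in the following form.

\begin{proposition}[\cite{GPT,FMPTW,BFPS}]\label{prop:factor}
Let $\mathcal K$ be a semidefinite relaxation of size $R$. Suppose that the points $x_\beta$ lie in $\mathcal K$ and that the inequalities $c_\alpha^\trans x\ge\varepsilon$ hold on $\mathcal K$. Then the matrix $(c_\alpha^\trans x_\beta-\varepsilon)_{\alpha,\beta}$ has a psd factorization of order $R+1$.
\end{proposition}

To see this, pass to the smallest face of the semidefinite cone that contains all feasible $M(x,x')$. Strong duality then gives $c_\alpha^\trans x-\varepsilon=\tr(A_\alpha M(x,x'))+\mu_\alpha$ on the feasible set, with $A_\alpha\succeq0$ and $\mu_\alpha\ge0$. One more diagonal entry accounts for $\mu_\alpha$.

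For a vertex set $W$, let $\partial W$ be the set of edges with exactly one end in $W$.

\begin{proposition}[\cite{MSS}]\label{prop:expander}
For every even $\nu\ge4$ there is a multigraph on $\nu$ vertices that is a union of eight perfect matchings and satisfies $|\partial W|\ge|W|$ whenever $|W|\le\nu/2$.
\end{proposition}

Indeed, \cite{MSS} provides such a union whose second largest eigenvalue is at most $2\sqrt7$, and then $|\partial W|\ge\frac12(8-2\sqrt7)|W|\ge|W|$.

\subparagraph*{Notation.}
We write $[k]=\{1,\dots,k\}$ and $\Z_p=\Z/p\Z$. The unit vector with index $i$ is $\one_i$, and $\Id$ is an identity matrix. For a matrix, $\|\cdot\|$ is the Frobenius norm, and $A^{1/2}$ is the positive semidefinite square root of $A\succeq0$. The matrix $S-\varepsilon$ arises by subtracting $\varepsilon$ from every entry of $S$. For a $0/1$ vector $z$ we put $z^J=\prod_{e\in J}z_e$. Random choices are uniform and independent unless we say otherwise.

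\section{Technical Overview}\label{sec:overview}

A global row with coefficients $0$ and $1$ can carry a number as large as $p$ if that number is spread over $p$ blocks. The difficulty is that no single block knows the number, whereas a linear objective looks at one block at a time. We get around this with a congruence that holds for all blocks together.

Fix an even $\nu\ge4$ and a power of two $p\ge2$, and put $\omega=p/2$. Let $(U,E)$ be the graph of Proposition~\ref{prop:expander}. It has $d=4\nu$ edges, and each of them will become a global row. The set of \emph{positions} is $I=U\times[p]$, and each position will become a block. For $a\in\Z_p$ let
\[
Y_a=\Big\{y\in\Z_p^I\;\Big|\;\sum_{i\in I}y_i=a\Big\}.
\]
For an edge $e=uu'$, let $V_e$ be the set of vectors in $\{0,1\}^I$ that have exactly $p$ ones, all among the $2p$ positions $\{u,u'\}\times[p]$. Read modulo $p$, these vectors lie in $Y_0$.

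\begin{itemize}
\item A \textbf{configuration} is a pair $\beta=(v,m)$, where $v=(v_e)_{e\in E}$, $v_e\in V_e$ and $m\in Y_0$.
\item A \textbf{test} is a pair $\alpha=(\theta,h)$, where $\theta\in\Z_p^E$ and $h\in Y_\omega$.
\item Their \textbf{defect} is the vector $m+\sum_{e\in E}\theta_ev_e-h\in\Z_p^I$.
\end{itemize}

Configurations will be solutions of the ILP, and tests will be objectives. The entries of the defect sum to $\omega$, so at least one of them is nonzero. Each entry depends on the configuration only through its values at one position, so a linear objective can count the nonzero entries.

We say that a matrix $S$, indexed by tests and configurations, \textbf{counts defects} if the following hold:
\begin{enumerate}
\item all entries of $S$ lie in $[0,\nu p^2]$;
\item whenever the defect of $(\alpha,\beta)$ lies in $\{0,\omega\}^I$, the entry $S(\alpha,\beta)$ is the number of its nonzero coordinates.
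\end{enumerate}

The defect is unchanged if we resample $v_e$ and adjust $m$ to keep $m+\theta_ev_e$ fixed. Our first lemma shows that this averaging smooths every function of the configuration. For a random multiplier, the result barely changes when $\omega$ is added at one random position at each end of $e$.

\begin{restatable}[\textbf{Hiding a shift}]{lemma}{hiding}\label{lem:hide}
Let $e=uu'$ be an edge, and let $C\subseteq\{u\}\times[p]$ and $C'\subseteq\{u'\}\times[p]$ both have size $K\ge1$. Let $\phi$ be a matrix-valued function on $V_e\times Y_0$. For $\vartheta\in\Z_p$ and $y\in Y_0$ put $\bar\phi(\vartheta,y)=\E_{v\in V_e}\,\phi(v,y-\vartheta v)$. If $w=\omega(\one_i+\one_{i'})$ for a random $(i,i')\in C\times C'$, then
\[
\E_{\vartheta,y,w}\,\|\bar\phi(\vartheta,y+w)-\bar\phi(\vartheta,y)\|^2\ \le\ \frac{24}{\sqrt K}\ \E_{v,m}\,\|\phi(v,m)\|^2 .
\]
\end{restatable}

Now pick one position at each vertex. Start with a single defect, at the position of a fixed vertex $u_0$, and apply the shift along every edge $e$ with $z_e=1$, where $z\in\{0,1\}^E$. The number of defects becomes
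\[
f(z)=\Big|\Big\{u\in U\;\Big|\;[u=u_0]+\sum_{e\ni u}z_e\text{ is odd}\Big\}\Big|,
\]
where $[u=u_0]$ is $1$ if $u=u_0$ and $0$ otherwise. Applying Lemma~\ref{lem:hide} once per edge, we show that a small factorization writes $f-\varepsilon$ as a sum of squares whose coefficients decay rapidly with the degree.

One obstacle is that the eight edges at a vertex must use the same position, while each application of the lemma needs fresh randomness. We therefore choose the position in eight stages, through a rapidly shrinking chain of candidate sets.

\begin{restatable}[\textbf{Constructing a square root}]{lemma}{roots}\label{lem:root}
Suppose that $S$ counts defects, that $\varepsilon>0$, and that $S-\varepsilon$ has a psd factorization of order $R$. Let $\lambda\ge2$ be an integer with $\lambda^{16^8}\le p$. Then there are real matrices $F_J$ of a common shape, one for each $J\subseteq E$, such that $\|F_J\|^2\le4\cdot6^d\nu p^2R$ and
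\[
f(z)-\varepsilon=\Big\|\sum_{J\subseteq E}\lambda^{-|J|}z^JF_J\Big\|^2\qquad\text{for all }z\in\{0,1\}^E .
\]
\end{restatable}

On an expander, sums of squares of low degree cannot certify that $f$ is positive. Discarding the terms of high degree thus leads to the following bound.

\begin{restatable}[\textbf{Bounding the order}]{lemma}{order}\label{lem:order}
There are absolute constants $\gamma_0>0$, $\nu_0$ and $p_0$ such that the following holds for $\nu\ge\nu_0$ and $p\ge p_0$. If $S$ counts defects, $\varepsilon>0$, and $S-\varepsilon$ has a psd factorization of order $R$, then $R/\varepsilon\ge p^{\gamma_0\nu}$.
\end{restatable}

It remains to express configurations by an ILP. The vectors $v_e$ need $d$ global rows. The condition $m\in Y_0$ is a single congruence, and it needs about $\log p/\log(2\Delta)$ rows when written in digits. The number of rows is the \emph{sum} of these two quantities, while the exponent in Lemma~\ref{lem:order} is proportional to their \emph{product}. This is the source of $r^2$.

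\section{Proof of Theorem~\ref{thm:main}}

Sections~\ref{ss:hide} to~\ref{ss:order} prove the three lemmas, and Section~\ref{ss:program} constructs the program.

\subsection{Hiding a shift: Proof of Lemma~\ref{lem:hide}}\label{ss:hide}

\hiding*

Since $p$ is even, every element of $\Z_p$ has a parity. For $\xi\in\Z_p^I$, count the odd entries and the even entries of $\xi$ among the $2p$ positions $\{u,u'\}\times[p]$. Let $\sigma(\xi)\le p$ be the smaller of the two counts. We first prove an estimate of Littlewood--Offord type by the usual Fourier argument.

\begin{claim}\label{clm:LO}
If $\sigma=\sigma(\xi)\ge1$, then $\Pr_{v\in V_e}[\xi\cdot v=a]\le6/\sqrt\sigma$ for every $a\in\Z_p$.
\end{claim}

\begin{proof}
Among the $2p$ positions, fix $k=\lceil\sigma/4\rceil$ disjoint pairs, each with one odd and one even entry of $\xi$. Call a pair \emph{split} if $v$ takes both values on it, and let $\tau$ be the number of split pairs.

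Reveal $v$ pair by pair. Before any given pair, fewer than $p/2$ positions have been revealed. The numbers $n_0,n_1$ of unrevealed zeros and ones thus lie in $(p/2,p]$, and the pair is split with probability at least $2n_0n_1/(n_0+n_1)^2\ge4/9$. Hence $\tau$ stochastically dominates a binomial variable with parameters $k$ and $4/9$, which gives
\[
\E\,\frac1{\tau+1}\le\frac{9}{4(k+1)}\le\frac9\sigma .
\]

Condition on the set of split pairs and on the values of $v$ outside them. The orientations of the split pairs are then independent and uniform. So $\xi\cdot v$ is a constant plus a random subset sum of $\tau$ odd residues $a_1,\dots,a_\tau$. Multiplication by an odd residue permutes $\Z_p$. For $\tau\ge1$, Fourier inversion and H\"older's inequality bound the conditional probability of any value by
\[
\E_{\vartheta\in\Z_p}\prod_{j=1}^\tau\Big|\cos\frac{\pi\vartheta a_j}{p}\Big|
\le\E_{\vartheta\in\Z_p}\Big|\cos\frac{\pi\vartheta}{p}\Big|^\tau
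\le\frac1p+\int_\R \exp\Big(-\frac{\tau\pi^2x^2}2\Big)\,dx
=\frac1p+\sqrt{\frac2{\pi\tau}}
\le\frac2{\sqrt{\tau+1}} .
\]
We used $\cos x\le\exp(-x^2/2)$ for $|x|\le\pi/2$, and $2\le\tau+1\le p$. The final bound is trivially valid for $\tau=0$ as well. By Jensen's inequality its expectation is at most $2\sqrt{9/\sigma}$.
\end{proof}

Both sides of the inequality in the lemma are sums over matrix entries, so we may assume that $\phi$ is scalar. Let $\zeta=\exp(2\pi\mathrm i/p)$. The characters of $Y_0$ are the maps $y\mapsto\zeta^{\xi\cdot y}$, where $\xi$ runs through representatives of $\Z_p^I$ modulo the constant vectors. Write $\phi(v,m)=\sum_\xi\phi_\xi(v)\zeta^{\xi\cdot m}$. Then
\[
\bar\phi(\vartheta,y+w)-\bar\phi(\vartheta,y)
=\sum_\xi\big((-1)^{\xi_i+\xi_{i'}}-1\big)\ \E_v\big[\phi_\xi(v)\zeta^{-\vartheta\,\xi\cdot v}\big]\ \zeta^{\xi\cdot y}.
\]
By Parseval's identity on $Y_0$, the left side of the lemma equals
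\begin{equation}\label{eq:parseval}
\sum_\xi4\,\Pr_{i,i'}[\xi_i+\xi_{i'}\text{ is odd}]\cdot\E_\vartheta\Big|\E_v\big[\phi_\xi(v)\zeta^{-\vartheta\,\xi\cdot v}\big]\Big|^2 .
\end{equation}
If $\xi_i+\xi_{i'}$ is odd, then one of $i,i'$ lies in the smaller parity class. The probability in \eqref{eq:parseval} is therefore at most $\min\{1,\sigma(\xi)/K\}\le\sqrt{\sigma(\xi)/K}$. In particular, terms with $\sigma(\xi)=0$ vanish.

For the other terms, Parseval's identity on $\Z_p$, the Cauchy--Schwarz inequality and Claim~\ref{clm:LO} give
\[
\E_\vartheta\Big|\E_v\big[\phi_\xi(v)\zeta^{-\vartheta\,\xi\cdot v}\big]\Big|^2
=\sum_{a\in\Z_p}\Big|\frac1{|V_e|}\sum_{v:\ \xi\cdot v=a}\phi_\xi(v)\Big|^2
\le\frac6{\sqrt{\sigma(\xi)}}\ \E_v|\phi_\xi(v)|^2 .
\]
So \eqref{eq:parseval} is at most $24K^{-1/2}\sum_\xi\E_v|\phi_\xi(v)|^2=24K^{-1/2}\,\E_{v,m}|\phi(v,m)|^2$. \qed

\subsection{Constructing a square root: Proof of Lemma~\ref{lem:root}}\label{ss:roots}

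\roots*

We need a known variant of the Powers--St{\o}rmer inequality~\cite{PS}, and include its short proof.

\begin{claim}\label{clm:PS}
If $A,B\succeq0$, then $\|(A^{1/2}-B^{1/2})^2\|\le\|A-B\|$.
\end{claim}

\begin{proof}
Let $D=A^{1/2}-B^{1/2}$, and let $g$ be a unit eigenvector of $D$ with eigenvalue $\delta$. From $A-B=A^{1/2}D+DB^{1/2}$ we get $g^\trans(A-B)g=\delta\,g^\trans(A^{1/2}+B^{1/2})g$. Also $g^\trans(A^{1/2}+B^{1/2})g\ge|g^\trans Dg|=|\delta|$. Hence $|g^\trans(A-B)g|\ge\delta^2$. Square this and sum over an orthonormal eigenbasis of $D$.
\end{proof}

\subparagraph*{Normalization.}
Let $S(\alpha,\beta)-\varepsilon=\tr(A_\alpha Q_\beta)$, and put $\bar A=\E_\alpha A_\alpha$. Replace $A_\alpha$ by $\bar A^{-1/2}A_\alpha\bar A^{-1/2}$ and $Q_\beta$ by $\bar A^{1/2}Q_\beta\bar A^{1/2}$, where the inverse is taken on the range of $\bar A$. That range contains the range of every $A_\alpha$, so we still have a factorization of $S-\varepsilon$. It satisfies
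\begin{equation}\label{eq:normal}
\E_\alpha\tr A_\alpha\le R
\qquad\text{and}\qquad
\|Q_\beta\|\le\tr Q_\beta=\E_\alpha S(\alpha,\beta)-\varepsilon\le\nu p^2\quad\text{for all }\beta .
\end{equation}

\subparagraph*{The random process.}
Number the edges $1,\dots,d$, listing the eight matchings one after another. For $0\le k\le8$ let $K_k=\lambda^{16^{8-k}}$. Then $K_0\le p$, $K_k\ge\lambda$, and $K_{k-1}=K_k^{16}$ for $k\ge1$.

Every vertex $u$ has a \emph{candidate set} $C_u$, initially $\{u\}\times[K_0]$. We perform one step for each $e=1,\dots,d$. Suppose that $e=uu'$ lies in the $k$th matching, so that $C_u$ and $C_{u'}$ currently have size $K_{k-1}$. Step $e$ does the following.
\begin{enumerate}
\item Draw $\theta_e\in\Z_p$.
\item Replace each of $C_u$ and $C_{u'}$ by a random subset of size $K_k$.
\item Using the new sets, put $\Omega_e=\{\omega(\one_i+\one_{i'})\mid i\in C_u,\ i'\in C_{u'}\}\subseteq Y_0$.
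\end{enumerate}

Along with this process we define positive semidefinite matrices $\Gamma_e(v_{e+1},\dots,v_d,y)$ for $y\in Y_0$. The matrix $\Gamma_e$ also depends on the random choices of steps $1,\dots,e$, but on no later ones. Start with $\Gamma_0(v_1,\dots,v_d,y)=Q_{(v,y)}$. For $e\ge1$ we suppress the arguments $v_{e+1},\dots,v_d$ and set
\begin{align*}
\bar\Gamma_e(y)&=\E_{v_e\in V_e}\,\Gamma_{e-1}(v_e,\,y-\theta_ev_e),\\
D_{e,w}(y)&=\bar\Gamma_e(y+w)^{1/2}-\bar\Gamma_e(y)^{1/2}\qquad(w\in\Omega_e),\\
G_e(y)&=\Big(\ \bar\Gamma_e(y)^{1/2}\ \Big|\ \big(\lambda D_{e,w}(y)\big)_{w\in\Omega_e}\ \Big),\\
\Gamma_e(y)&=G_e(y)^\trans G_e(y).
\end{align*}
Here $G_e(y)$ is a row of square blocks indexed by $\{0\}\cup\Omega_e$. Define vectors in $\R^{\{0\}\cup\Omega_e}$ by
\[
a_e(0)=\one_0,\qquad a_e(w)=\one_0+\lambda^{-1}\one_w\quad(w\in\Omega_e).
\]
The single matrix $\Gamma_e(y)$ encodes the averages of $Q$ at all shifted points.

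\begin{claim}\label{clm:identity}
Let $0\le e\le d$, let $w_j\in\{0\}\cup\Omega_j$ for $j\le e$, and put $L_e=a_e(w_e)\otimes\dots\otimes a_1(w_1)\otimes\Id$. Then
\[
L_e^\trans\,\Gamma_e(y)\,L_e=\E_{v_1,\dots,v_e}\,Q_{(v,m)},\qquad\text{where }m=y+\sum_{j\le e}(w_j-\theta_jv_j).
\]
\end{claim}

\begin{proof}
For $e=0$ this is the definition. For $e\ge1$ we have $G_e(y)\,(a_e(w_e)\otimes\Id)=\bar\Gamma_e(y+w_e)^{1/2}$ and $L_e=(a_e(w_e)\otimes\Id)L_{e-1}$. Therefore
\[
L_e^\trans\Gamma_e(y)L_e=L_{e-1}^\trans\bar\Gamma_e(y+w_e)L_{e-1}
=\E_{v_e}\,L_{e-1}^\trans\,\Gamma_{e-1}(v_e,\,y+w_e-\theta_ev_e)\,L_{e-1},
\]
and the claim follows by induction.
\end{proof}

The order of $\Gamma_e$ grows quickly, but its Frobenius norm does not. Let $N_e=(\E\|\Gamma_e\|^2)^{1/2}$. The expectation is over the choices of steps $1,\dots,e$ and over $v_{e+1},\dots,v_d$ and $y$.

\begin{claim}\label{clm:norm}
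We have $N_e\le6N_{e-1}$ for all $e\in[d]$. Consequently $N_d\le6^d\nu p^2$.
\end{claim}

\begin{proof}
Let $e$ lie in the $k$th matching. Since $\|G^\trans G\|=\|GG^\trans\|$ for every matrix $G$, Claim~\ref{clm:PS} gives
\begin{equation}\label{eq:pointwise}
\|\Gamma_e(y)\|=\Big\|\bar\Gamma_e(y)+\lambda^2\sum_{w\in\Omega_e}D_{e,w}(y)^2\Big\|
\le\|\bar\Gamma_e(y)\|+\lambda^2\sum_{w\in\Omega_e}\|\bar\Gamma_e(y+w)-\bar\Gamma_e(y)\| .
\end{equation}
By Jensen's inequality, $\E\|\bar\Gamma_e\|^2\le N_{e-1}^2$.

To bound the sum, fix $v_{e+1},\dots,v_d$ and the choices of the steps before $e$. This fixes the function $\phi=\Gamma_{e-1}$ on $V_e\times Y_0$, as well as the two old candidate sets of size $K_{k-1}$. The function $\bar\Gamma_e=\bar\phi(\theta_e,\cdot)$ does not depend on the new candidate sets. A random element of the random set $\Omega_e$ comes from a uniform pair of old candidates, and it is independent of $\theta_e$ and $y$. Thus Lemma~\ref{lem:hide} applies.

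Use the Cauchy--Schwarz inequality with $|\Omega_e|=K_k^2$, and then average over everything that was fixed. This yields
\[
\E\Big(\sum_{w\in\Omega_e}\|\bar\Gamma_e(y+w)-\bar\Gamma_e(y)\|\Big)^2
\le K_k^4\cdot\frac{24}{\sqrt{K_{k-1}}}\,N_{e-1}^2=\frac{24}{K_k^4}\,N_{e-1}^2 .
\]
Minkowski's inequality applied to \eqref{eq:pointwise} now gives $N_e\le(1+\sqrt{24}\,\lambda^2/K_k^2)N_{e-1}\le6N_{e-1}$. Finally, $N_0\le\nu p^2$ by \eqref{eq:normal}.
\end{proof}

\subparagraph*{Fixing one outcome.}
After step $d$, let $i_u$ be the first position in $C_u$. Draw $y\in Y_0$ and put $h=y+\omega\one_{i_{u_0}}$. Since $y$ is independent of the process, $\alpha=(\theta,h)$ is a uniformly random test. By Markov's inequality, Claim~\ref{clm:norm} and \eqref{eq:normal}, the bounds
\[
\|\Gamma_d(y)\|\le2\cdot6^d\nu p^2\qquad\text{and}\qquad\tr A_\alpha\le2R
\]
fail with probability at most $1/4$ and $1/2$, respectively. Fix an outcome for which both hold, and write $\Gamma=\Gamma_d(y)$.

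For $e=uu'$ let $w^*_e=\omega(\one_{i_u}+\one_{i_{u'}})$. Candidate sets only shrink, so $w^*_e\in\Omega_e$. For $z\in\{0,1\}^E$ put
\[
L(z)=a_d(z_dw^*_d)\otimes\dots\otimes a_1(z_1w^*_1)\otimes\Id=\sum_{J\subseteq E}\lambda^{-|J|}z^J\Lambda_J .
\]
The expansion uses $a_e(z_ew^*_e)=\one_0+\lambda^{-1}z_e\one_{w^*_e}$. Each $\Lambda_J$ is a tensor product of unit vectors with $\Id$, so it has orthonormal columns.

For every $v$, the configuration with $m=y+\sum_e(z_ew^*_e-\theta_ev_e)$ has defect $\sum_ez_ew^*_e-\omega\one_{i_{u_0}}$ against $\alpha$. This vector lies in $\{0,\omega\}^I$ and has exactly $f(z)$ nonzero entries. Since $S$ counts defects, Claim~\ref{clm:identity} gives
\[
f(z)-\varepsilon=\tr\big(A_\alpha L(z)^\trans\Gamma L(z)\big)=\big\|\Gamma^{1/2}L(z)A_\alpha^{1/2}\big\|^2 .
\]
Take $F_J=\Gamma^{1/2}\Lambda_JA_\alpha^{1/2}$. Then $\|F_J\|^2\le\|\Gamma\|\tr A_\alpha\le4\cdot6^d\nu p^2R$, as required. \qed

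\subsection{Bounding the order: Proof of Lemma~\ref{lem:order}}\label{ss:order}

\order*

The next claim is the standard degree bound for parity constraints~\cite{Gri,Sch}, together with an error estimate.

\begin{claim}\label{clm:sos}
Let $g$ be a sum of squares of real polynomials in $z$ of degree at most $\nu/8$. If $|f(z)-\varepsilon-g(z)|\le\delta$ for all $z\in\{0,1\}^E$, then $\varepsilon\le2^d\delta$.
\end{claim}

\begin{proof}
For $J\subseteq E$ let $\chi_J(z)=(-1)^{\sum_{e\in J}z_e}$. Define a linear functional $\pE$ by
\[
\pE\chi_J=\begin{cases}(-1)^{|W\cap\{u_0\}|}&\text{if }J=\partial W\text{ for some }W\subseteq U\text{ with }|W|\le\nu/4,\\0&\text{otherwise.}\end{cases}
\]
The set $W$ is unique because the graph is connected. We have $\pE1=1$. Since $f=\sum_u\frac12\big(1-(-1)^{[u=u_0]}\chi_{\partial\{u\}}\big)$, we also have $\pE f=0$.

Next we show that $\pE g\ge0$. Call two edge sets $J,J'$ of size at most $\nu/8$ equivalent if $J\triangle J'=\partial W$ for some $W$. By expansion, the smaller side $W(J,J')$ of this cut has at most $\nu/4$ vertices. For three equivalent sets $J_0,J,J'$, the set
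\[
W(J_0,J)\,\triangle\,W(J_0,J')\,\triangle\,W(J,J')
\]
has empty boundary and at most $3\nu/4$ vertices, so it is empty. Hence $\pE[\chi_J\chi_{J'}]=\pE[\chi_{J_0}\chi_J]\cdot\pE[\chi_{J_0}\chi_{J'}]$. For inequivalent sets, $\pE[\chi_J\chi_{J'}]=0$. So the matrix $(\pE[\chi_J\chi_{J'}])$ is block diagonal, and each block is the outer product of a vector with itself. It is therefore positive semidefinite, and $\pE g\ge0$.

Each of the $2^d$ Fourier coefficients of $g-f+\varepsilon$ has absolute value at most $\delta$. Thus $\varepsilon\le\pE[g-f+\varepsilon]\le2^d\delta$.
\end{proof}

Let $\lambda=\lfloor p^{16^{-8}}\rfloor$, which is at least $2$ if $p_0$ is large. Take the matrices of Lemma~\ref{lem:root}, and put $Z=4\cdot6^d\nu p^2R$. Let $F(z)=\sum_J\lambda^{-|J|}z^JF_J$, and let $F'(z)$ be the same sum restricted to $|J|\le\nu/8$.

Both $F(z)$ and $F'(z)$ have norm at most $2^d\sqrt Z$, and their difference has norm at most $2^d\lambda^{-\nu/8}\sqrt Z$. So $g=\|F'\|^2$ satisfies the hypothesis of Claim~\ref{clm:sos} with $\delta=2\cdot4^d\lambda^{-\nu/8}Z$. Since $d=4\nu$, we obtain
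\[
\frac R\varepsilon\ \ge\ \frac1{8\nu p^2}\Big(\frac{\lambda^{1/8}}{48^4}\Big)^{\nu}.
\]
Let $\gamma_0=16^{-10}$. If $p_0$ is large, then $\lambda^{1/8}/48^4\ge p^{2\gamma_0}$. If $\nu_0$ is large, then $8\nu p^2\le p^{\gamma_0\nu}$. The lemma follows. \qed

\subsection{The program}\label{ss:program}

\subparagraph*{Digits and carries.}
Let $N=|I|=\nu p$, and suppose that $p=B_1\cdots B_\ell$ with integers $B_k\ge2$. Identify $\Z_p$ with $\{0,\dots,p-1\}$. Every $a\in\Z_p$ has unique digits $0\le a^{[k]}<B_k$ with $a=\sum_ka^{[k]}B_1\cdots B_{k-1}$.

\begin{claim}\label{clm:carry}
A vector $m\in\Z_p^I$ lies in $Y_0$ if and only if there are $g_1,\dots,g_\ell\in\{0,\dots,N\}$ such that, with $g_0=0$,
\begin{equation}\label{eq:carry}
\sum_{i\in I}m_i^{[k]}+g_{k-1}=B_kg_k\qquad\text{for all }k\in[\ell].
\end{equation}
\end{claim}

\begin{proof}
Multiplying the $k$th equation by $B_1\cdots B_{k-1}$ and summing gives $\sum_im_i=pg_\ell$. Conversely, if $p$ divides $\sum_im_i$, then the carries that arise in adding the $m_i$ digit by digit satisfy \eqref{eq:carry}. By induction, $g_k\le(N(B_k-1)+N)/B_k=N$.
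\end{proof}

\subparagraph*{Parameters.}
Let $r,\Delta,n$ be as in Theorem~\ref{thm:main}. Put $\nu=2\lfloor r/16\rfloor$, so that $d\le\lfloor r/2\rfloor$. Let $p$ be the largest power of two with $p\le n^{1/4}$. Since $n\ge r^2$, a large $r_0$ guarantees $\nu\ge\max\{\nu_0,r/9\}$ and $p\ge\max\{p_0,n^{1/5}\}$.

Let $B$ be the largest power of two with $B\le\Delta+1$. Then $B^2\ge2\Delta$, and so $p\le(2\Delta)^{r/4}\le B^{r/2}$. We can therefore write $p=B_1\cdots B_\ell$ with $2\le B_k\le B$ and $\ell\le\lceil r/2\rceil$. Note that $\ell+1\le p$.

\subparagraph*{Constraints.}
There is one global \emph{edge row} for each $e\in E$, with right-hand side $p$. There is one global \emph{digit row} for each $k\in[\ell]$, with right-hand side $(B_k-1)N$. The remaining global rows are zero. Every block selects exactly one column, and we assign to each block a set of \emph{intended} columns.

\begin{enumerate}
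\item \emph{Position blocks.} A \emph{tag} at a vertex $u$ is a vector $\tau\in\{0,1\}^E$ supported on the eight edges at $u$. Each position $i\in\{u\}\times[p]$ has a block. It has one intended column for each pair $(\tau,a)$, where $\tau$ is a tag at $u$ and $a\in\Z_p$. This column has $\tau$ in the edge rows and the digits of $a$ in the digit rows.
\item \emph{Carry blocks.} For each $k\in[\ell]$ there are $N$ blocks with two intended columns. Both vanish in the edge rows. In the digit rows they are $(B_k-1)\one_k$ and $\one_{k+1}-\one_k$, where $\one_{\ell+1}=0$.
\item \emph{Padding blocks.} So far there are $(\ell+1)N\le rp^2\le n$ blocks. We add blocks until there are $n$, each with the zero column as its only intended column.
\end{enumerate}

The common top block consists of all columns that are intended for some block. Its entries lie between $-1$ and $\Delta$. It has $t\le256\nu p+2\ell+1$ columns, which is at most $n$ for large $r_0$.

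Suppose that every block selects an intended column. Let position $i$ select $(\tau_i,m_i)$, and let $g_k$ of the carry blocks of digit $k$ select their second column. Then the digit rows are exactly the equations \eqref{eq:carry}, and the edge rows state that $\sum_i\tau_i[e]=p$ for every $e$. By Claim~\ref{clm:carry}, every configuration $\beta=(v,m)$ thus gives a solution $x_\beta$, with $\tau_i=(v_e[i])_{e\in E}$. In particular, the program is feasible.

\subparagraph*{Objectives.}
For a test $\alpha=(\theta,h)$ we define $c_\alpha\in\{0,1\}^{nt}$. In every block, the columns that are not intended cost $1$. In the block of position $i$, the intended column $(\tau,a)$ costs $1$ if $a+\theta\cdot\tau\ne h_i$ in $\Z_p$. All other costs are $0$.

\begin{claim}\label{clm:valid}
Every solution $x$ satisfies $c_\alpha^\trans x\ge1$, and the matrix $S(\alpha,\beta)=c_\alpha^\trans x_\beta$ counts defects.
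\end{claim}

\begin{proof}
A solution of cost $0$ uses only intended columns and has $m_i+\theta\cdot\tau_i=h_i$ for all $i$. Summing over $i$, and using Claim~\ref{clm:carry} and the edge rows, we get
\[
\omega=\sum_ih_i=\sum_im_i+\sum_e\theta_e\,p=0\quad\text{in }\Z_p ,
\]
a contradiction. For the second statement, $c_\alpha^\trans x_\beta$ is by definition the number of nonzero entries of the defect, and this is at most $N\le\nu p^2$.
\end{proof}

Now let $\mathcal K$ be a relaxation of size $R$ and gap at most $\rho$. By Claim~\ref{clm:valid}, the inequalities $c_\alpha^\trans x\ge1/\rho$ hold on $\mathcal K$. By Proposition~\ref{prop:factor}, the matrix $S-1/\rho$ has a psd factorization of order $R+1$. Lemma~\ref{lem:order} gives
\[
2R\rho\ \ge\ (R+1)\rho\ \ge\ p^{\gamma_0\nu}\ \ge\ n^{\gamma_0r/45}.
\]
For large $r_0$, this proves Theorem~\ref{thm:main} with $\gamma=\gamma_0/50$. \qed

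\section{Dealing with several local constraints}\label{sec:general}

In this section we prove Theorem~\ref{thm:general}. Local constraints can force a block to use exponentially many columns, as in the reductions of~\cite{HKKLL,RW}. One digit row can then hold $\Omega(s\log\Delta)$ bits, which lets us raise the modulus to $\Delta^{\Omega(rs)}$. Lemma~\ref{lem:order} applies without change.

If $s\le256$, the statement follows from Theorem~\ref{thm:main} with $n=(2\Delta)^r$, after adding zero rows and decreasing $\gamma$. So let $s>256$.

\subparagraph*{Parameters.}
Put $s'=\lfloor(s-1)/256\rfloor$, $\nu=2\lfloor r/16\rfloor$ and $\ell=\lfloor r/2\rfloor$. Let $B$ now be the largest power of two with $B\le\Delta$. Choose
\[
B_1=\dots=B_{\ell-1}=B^{s'},\qquad B_\ell=2,\qquad p=2B^{s'(\ell-1)}=\Delta^{\Theta(rs)},
\]
and let $N=\nu p$ as before. For large $r_0$ we have $\nu\ge\nu_0$ and $p\ge p_0$.

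For $a\in\Z_p$, expand the first $\ell-1$ digits in base $B$:
\[
(a^{[1]},\dots,a^{[\ell-1]})=\sum_{j=1}^{s'}B^{j-1}\pi_j(a),\qquad\pi_j(a)\in\{0,\dots,B-1\}^{\ell-1}.
\]
Adding $\omega$ to $a$ flips the last digit $a^{[\ell]}$ and leaves every $\pi_j(a)$ unchanged.

\subparagraph*{Constraints.}
There are $d$ edge rows with right-hand side $p$ and $\ell$ digit rows with right-hand side $0$. The block of a position at $u$ has the following variables for each of the $256$ tags $\tau$ at $u$.
\begin{itemize}
\item Two \emph{head variables} $x_{\tau,0}$ and $x_{\tau,1}$. The top column of $x_{\tau,\eta}$ has $\tau$ in the edge rows and $\eta$ in the last digit row.
\item A variable $y_{\tau,j,\pi}$ for each $j\in[s']$ and $\pi\in\{0,\dots,B-1\}^{\ell-1}$. Its top column has $\pi$ in the first $\ell-1$ digit rows.
\end{itemize}
All other top entries are zero. The local constraints are $\sum_\tau(x_{\tau,0}+x_{\tau,1})=1$ and, for every $\tau$,
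\[
\sum_\pi y_{\tau,1,\pi}=x_{\tau,0}+x_{\tau,1},\qquad
\sum_\pi y_{\tau,j,\pi}=B\sum_\pi y_{\tau,j-1,\pi}\quad(2\le j\le s').
\]
These are $1+256s'\le s$ equations. In any solution the block uses a single tag, and its variables sum to $1+\sum_jB^{j-1}\le p$.

We say that the block \emph{encodes} $(\tau,a)$ if $x_{\tau,a^{[\ell]}}=1$, $y_{\tau,j,\pi_j(a)}=B^{j-1}$ for all $j$, and all other variables vanish. It then contributes $\tau$ to the edge rows and the digits of $a$ to the digit rows.

For each $k\in[\ell]$ there is one carry block. It has variables $g_{k,0},\dots,g_{k,s'}$ and $g'_k$, with local constraints $g_{k,0}+g'_k=N$ and $g_{k,j}=Bg_{k,j-1}$ for $j\in[s']$. For $k<\ell$ it contributes $g_{k,0}\one_{k+1}-g_{k,s'}\one_k$ to the digit rows. For $k=\ell$ it contributes $-2g_{\ell,0}\one_\ell$.

All matrix entries have absolute value at most $\Delta$. We equalize the block dimensions by adding zero rows and duplicating variables, where a duplicate always has the cost of its original. Then $n,t,\|b\|_\infty\le\Delta^{\bigoh(rs)}$.

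If every position $i$ encodes a pair $(\tau_i,m_i)$, then the digit rows are the equations \eqref{eq:carry} with $g_k=g_{k,0}$. As before, every configuration $\beta$ gives a solution $x_\beta$.

\subparagraph*{Objectives.}
Let $\alpha=(\theta,h)$ be a test. For a position $i$ and a tag $\tau$, put $a=h_i-\theta\cdot\tau$. In the block of $i$, give cost $0$ to $x_{\tau,a^{[\ell]}}$ and to the variables $y_{\tau,j,\pi_j(a)}$. Give cost $1$ to all other variables of this block with tag $\tau$. Carry blocks cost nothing. This defines $c_\alpha$.

In a solution of cost $0$, every position $i$ encodes $(\tau_i,h_i-\theta\cdot\tau_i)$ for some tag $\tau_i$. This is impossible by the computation in Claim~\ref{clm:valid}. Hence every solution has cost at least $1$.

The matrix $S(\alpha,\beta)=c_\alpha^\trans x_\beta$ has entries at most $Np=\nu p^2$. A position with defect $0$ costs nothing. A position with defect $\omega$ costs exactly $1$, because only its head variable is wrong. So $S$ counts defects. Proposition~\ref{prop:factor} and Lemma~\ref{lem:order} give
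\[
2R\rho\ \ge\ p^{\gamma_0\nu}=\Delta^{\Omega(r^2s)},
\]
which proves Theorem~\ref{thm:general}. \qed

\medskip
For these programs the exponent has the right order. Once its tag is chosen, a position block makes at most $p$ independent choices of a column, and a carry block has $N+1$ solutions up to duplicates. All partial sums of the global rows are bounded by $\Delta^{\bigoh(rs)}$. The graph of partial sums therefore gives an exact linear formulation of size $\Delta^{\bigoh(r^2s)}$.

\section{Applications}\label{sec:applications}

We give two consequences of Theorem~\ref{thm:main}. The constants $\gamma$ and $r_0$ are those of that theorem.

\subsection{Dynamic programs for feasibility}

Because the theorem tolerates a very large gap, it also applies to graphs that only decide feasibility, even if their paths do not correspond to solutions.

A \emph{feasibility network} for an ILP is a directed graph with a source and a sink in which some arcs are labelled by variables. A variable may label any number of arcs. For every set $Z$ of variables, the sink must be reachable through unlabelled arcs and arcs with labels in $Z$ if and only if the ILP has a solution with support contained in $Z$. The graph of partial sums is an example.

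\begin{corollary}
For $r,\Delta,n$ as in Theorem~\ref{thm:main}, every feasibility network for the program of that theorem has at least $n^{\gamma r/2-2}$ arcs.
\end{corollary}

\begin{proof}
Suppose that the network has $L$ arcs. Let $\mathcal K$ be the set of $x\ge0$ that admit a unit flow from source to sink in which every arc with label $j$ carries at most $x_j$. Every solution is a $0/1$ vector whose support opens a path. So $\mathcal K$ is a linear relaxation, and its size is at most $2L+n^2$.

Let $c\in\{0,1\}^{nt}$. The integer optimum is at most $n$. If it is positive, then every path from source to sink uses an arc whose label has cost $1$. In any unit flow, one such arc carries at least $1/L$, and hence $c^\trans x\ge1/L$ on $\mathcal K$. The gap is therefore at most $nL$. Theorem~\ref{thm:main} gives $n^4L^2\ge(2L+n^2)\,nL\ge n^{\gamma r}$.
\end{proof}

\subsection{Stringology}

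In \textsc{$\delta$-Multi Strings}~\cite{KKM,GJSZ} we are given $k$ strings $s_1,\dots,s_k$ of length $L$ over an alphabet $\Sigma$. We seek a string $y$ whose distance $\sum_j\delta(y[j],s_h[j])$ to each $s_h$ lies in a prescribed interval. The character-wise function $\delta$ is part of the input and need not be a metric. We represent $y$ by the indicator variables of the events $y[j]=a$, and define relaxations and their gap as before.

\begin{corollary}
For every sufficiently large $k$ there is an instance of \textsc{$\delta$-Multi Strings} with $k$ strings, $L=2^k$, $|\Sigma|\le2^k$ and $\delta$-values in $\{0,1,2\}$ such that the following holds. Every semidefinite relaxation of its set of feasible strings, of size $R$ and gap at most $\rho$, satisfies $R\rho\ge2^{\gamma k^2}$.
\end{corollary}

\begin{proof}
Take the program of Theorem~\ref{thm:main} with $r=k$, $\Delta=1$ and $n=L=2^k$. Let $\Sigma$ be the set of columns of its top block. There are at least $p\ge2^{k/5}\ge k$ of them, so we can pick distinct letters $a_1,\dots,a_k$.

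Let $s_h$ consist of $L$ copies of $a_h$. Put $\delta(a,a_h)=a[h]+1$, and let all other values of $\delta$ be $0$. Require the distance to $s_h$ to be exactly $b^{(0)}[h]+L$. The indicator vectors of the feasible strings are then precisely the solutions of the program.
\end{proof}

\end{document}
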